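# Corridor Baselines for Instance-Optimal Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-guided generation requires samples from a Markov process whose kernels are exponential tilts of those of a pretrained model. The Learnable Chernoff Baselines (LCBs) of Madhow et al. obtain such samples by rejection against a learned envelope. Their total-variation guarantee needs a coverage assumption and a training set exponential in the reward range. We introduce **corridor baselines**, learned from a 0–1 loss that controls sampling error and query cost together. Our guarantee needs neither coverage nor bounded rewards, uses polynomially many training queries, and halves the exponent of the sub-Gaussian LCB bound. We also prove that a conditional-quantile baseline is optimal on every instance. If any black-box sampler, even one that branches or backtracks, has trajectory error $\epsilon$ with $C$ expected queries, this baseline has error at most $5\epsilon$ with at most $6C$. The learned baseline matches this up to constants when the hypothesis class approximates the quantile. Lower bounds show that our exponent is sharp and that our training cost is optimal up to logarithmic factors.

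## 1 Introduction

A generative model can be steered without changing its weights, by drawing extra proposals and discarding some of them. This raises two questions: (1) **How few queries suffice** to reach a given accuracy on a given model? (2) **Can a sampler that meets this limit be learned** from black-box access alone?

We work with the KL-regularized alignment problem
$$p^*=\arg\max_p\ \mathbb E_{x_0\sim p}[r(x_0)]-\mathrm{KL}(p\,\|\,p^{\rm pre}),\tag{1}$$
where the temperature is absorbed into the reward $r$, and the pretrained model $p^{\rm pre}$ generates $x_T,\dots,x_0$ in $\bar T:=T+1$ Markov steps.

*Table 1: The four processes used in this paper.*

| Process | Description |
|---|---|
| $p^{\rm pre}$ | The pretrained model. |
| $\hat p$ | The target, with kernels proportional to $e^{\hat v_t(x_t)}p^{\rm pre}_t(x_t\mid x_{t+1})$. |
| $\tilde p_K$ | Importance resampling with $K$ proposals per step, used only in training. |
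| $\hat q$ | The output of the baseline sampler. |

**The main contribution** is a learned sampler that strengthens the main theorem of Madhow et al. [12, Theorem 4.6] and is competitive with every black-box sampler of $\hat p$.

**Structure of the solution.** Problem (1) is solved by tilting each kernel by the soft value $v_t(x_t)=\log\mathbb E_{p^{\rm pre}}[e^{r(x_0)}\mid x_t]$ [16]. Given an estimate $\hat v_t$, the sampler of [12] accepts a proposal with probability $\min\{1,e^{\hat v_t(x_t)-B_{t+1}(x_{t+1})}\}$, where $B$ is a *baseline*. We show that a near-optimal choice of $B$ is the conditional $(1-\delta)$-quantile of $\hat v_t$, with the same $\delta$ at every state and time.

**The corridor algorithm.** A baseline that is too low causes bias, and one that is too high wastes queries. We attach a random interval to each step of a training trajectory, so that these failures correspond to falling below or above the interval. Training selects the baseline that stays inside all the intervals on the largest number of trajectories.

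**A summary of results.** The guarantee of [12] is
$$d_{TV}(\hat q(x_0),\hat p(x_0))\le \frac{2\delta}{(1-c)^2}\sum_t e^{J_t^*+2\epsilon_0}.\tag{2}$$
Here $c$ is an assumed coverage level and $J_t^*$ is the optimal LCB objective. The statistical term $\epsilon_0$ is $O(1)$ only after $\Omega(e^{8V\Lambda})$ samples, where $|\hat v_t|\le V$ and $\Lambda>2$ caps the Chernoff exponent. We prove the following.

1. For a class of pseudo-dimension $d$, corridor training with $\tilde O(d/\delta^2)$ queries gives error $O(\delta\sum_t e^{I_t})$ and cost $O(\sum_te^{I_t})$ (Theorem 4.5, Corollary 4.6). The objective $I_t$ is $J_t$ with its term $\frac2\lambda\log\frac1\delta$ lowered to $\frac1{\lambda-1}\log\frac1\delta$. No coverage assumption or bound on $\hat v_t$ is needed.
2. The quantile baseline matches the error and cost of **every** black-box sampler up to universal constants, on every instance (Theorem 4.7). The learned baseline does too, if the class approximates the quantile within a constant (Corollary 4.8).
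3. For $\sigma_t$-sub-Gaussian values, the exponent $2\sigma_t\sqrt{2\log(1/\delta)}$ of [12] becomes $\sigma_t\sqrt{2\log(1/\delta)}$, which is sharp (Theorem 4.9).
4. The training cost is optimal up to logarithms, and every sampler that skips training can lose a factor $\Omega(T/\epsilon)$ in cost (Theorem 5.1).

**Related work.** Approximate rejection sampling is well understood for a single step. Block and Polyanskiy [1] determined its minimax complexity, and Huang et al. [8] applied it to alignment. Flamich and Wells [4, Proposition A.2], using a bound of Goc and Flamich [5], proved that clipping the weights is optimal for one known proposal–target pair. This is the closest precedent for Theorem 4.7. With many steps, a competitor can also move queries between states, revisit earlier states, and let errors cancel.

Shin et al. [15] and Kurennoy et al. [10] analyze threshold-free rules that are minimax optimal for a fixed number of proposals. These rules are training-free, so result 4 applies to them. Quantile thresholds appear as a heuristic in Grover et al. [7], and with single-step guarantees in Davies et al. [3]. Particle and backtracking methods [6, 14, 17] also correct errors in $\hat v_t$. Like [12], we take $\hat p$ as the target and do not address that problem.

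## 2 Preliminaries

States lie in a standard Borel space, and $x_{T+1}=\bot$ is a fixed root. Write $x_{>t}=(x_T,\dots,x_{t+1})$. Let $\mathbb E_t$ and $\Pr_t$ refer to $x_t\sim p^{\rm pre}_t(\cdot\mid x_{t+1})$ with $x_{>t}$ fixed. Our only assumption on the real-valued functions $\hat v_t$ is that $Z_t:=\mathbb E_te^{\hat v_t(x_t)}$ is finite. The target kernel has density
$$w_t:=e^{\hat v_t(x_t)}/Z_t$$
with respect to the pretrained kernel, so $\mathbb E_{\hat p}[f\mid x_{>t}]=\mathbb E_t[w_tf]$ for functions $f$ of $(x_{>t},x_t)$. Our algorithms never evaluate $Z_t$. If $\hat v_t=v_t$, then $\hat p(x_0)=p^*(x_0)$. For bounded rewards, [12, Theorem 3.1] bounds the distance between the two.

A **black-box sampler** grows a tree from $\bot$. In each query it chooses an existing node, based on everything seen so far and its own randomness. It then receives a fresh child drawn from the pretrained kernel at that node. Eventually it returns a path $(x_T,\dots,x_0)$ of the tree. Best-of-$N$, particle filters and backtracking all have this form when they access the model only through samples.

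The sampler's **cost** is its expected number of queries, which is at least $\bar T$. Its **error** is the TV distance from the law of its path to $\hat p$. This bounds the distance between the laws of $x_0$, with equality when $x_0$ determines the path, as in autoregressive models.

The user chooses $\delta\in(0,1/2]$, and we set $\rho:=\delta/(1-\delta)\in(0,1]$. The notation $\tilde O$ hides logarithmic factors. Proofs not given in the text are in the appendices.

## 3 Warm up: Chernoff Baselines without Coverage

For a real-valued baseline $B=(B_{T+1},\dots,B_1)$, define
$$\theta_t:=\frac{e^{B_{t+1}(x_{t+1})}}{Z_t},\qquad \chi_t:=\mathbb E_t(w_t-\theta_t)_+,\qquad N_t:=\frac{\theta_t}{1-\chi_t}.$$
The next lemma is standard [4, 15].

**Lemma 3.1.** Accept proposals with probability $\min\{1,w_t/\theta_t\}$. Then the acceptance rate is $1/N_t$, and the accepted state has density $\min\{1,\theta_t/w_t\}/(1-\chi_t)$ with respect to $\hat p_t(\cdot\mid x_{t+1})$. Its TV distance from that kernel is at most $\chi_t$.

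*Proof.* The first two claims follow from $\mathbb E_t\min\{w_t,\theta_t\}=1-\chi_t$. Both laws dominate $\min\{w_t,\theta_t\}\,p_t^{\rm pre}$, which has mass $1-\chi_t$. ∎

Fix a law $\nu$ for $x_{t+1}$, a function $b$, and $\lambda>2$. Put $M(\lambda)=\mathbb E_\nu\mathbb E_te^{\lambda(\hat v_t(x_t)-b(x_{t+1}))}$, and suppose $M(\pm\lambda)<\infty$. The LCB objective and offset are
$$J_t(\lambda,b)=\frac{\log (M(\lambda)M(-\lambda))}{\lambda}+\frac2\lambda\log\frac1\delta,\qquad \tau_{\lambda,b}=\frac1\lambda\log\frac{M(\lambda)}\delta .$$

**Proposition 3.2.** If $B_{t+1}=b+\tau$ with $\tau\ge\tau_{\lambda,b}$, then
$$\mathbb E_\nu\chi_t\le \frac{\delta\, e^{J_t(\lambda,b)}}{\lambda-1}.$$

On the good training event of [12, Proposition 4.5], the learned offset is at least $\tau_{\hat\lambda,\hat b}$, and $J_t(\hat\lambda,\hat b)\le J_t^*+2\epsilon_0$. Hence (2) holds for the unmodified LCB algorithm with no coverage assumption and with the factor $2/(1-c)^2$ deleted.

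Optimality, however, requires a different objective.

**Example 3.3.** Let $T=1$ and $\hat v_1\equiv0$, with $x_1$ uniform on $\{s,s'\}$. From $s$, let $\hat v_0=\pm V$ with equal probability. From $s'$, let $\hat v_0=0$. With $h=\cosh(\lambda V)$,
$$4M(\lambda)M(-\lambda)=h^2+1+2h\cosh\big(\lambda(b(s)-b(s'))\big).$$
So for every $\lambda>2$, the functions $b$ minimizing $J_0$ are constant. The resulting baseline is $\frac1\lambda\log\frac{h+1}{2\delta}\ge V-\log2$, and the state $s'$ alone contributes at least $e^V/4$ to the cost. Yet the baseline $B_1(s)=V$, $B_1(s')=0$ samples this step exactly, with at most two expected proposals.

## 4 Optimal Sampling with Baseline Functions

We add a quit coin to the sampler of [12]. It prevents rare, expensive states from dominating the cost.

> **Algorithm 1: Baseline sampling with a quit coin.**
> For $t=T,\dots,0$, repeat until a proposal is accepted:
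> 1. Draw $x_t\sim p_t^{\rm pre}(\cdot\mid x_{t+1})$.
> 2. If the sampler has quit, accept. Otherwise accept with probability $\min\{1,e^{\hat v_t(x_t)-B_{t+1}(x_{t+1})}\}$.
> 3. After a rejection, quit with probability $\rho$. Quitting lasts for the rest of the trajectory.

Write $\mathrm{err}(B)$ and $\mathrm{cost}(B)$ for its error and cost.

### 4.1 One bound for TV error and proposal complexity

**Definition 4.1.** The **risk** of a baseline is
$$\mathcal R(B):=1-\mathbb E_{\hat p}\prod_{t=0}^T a_t,\qquad a_t:=\frac{\min\{1,\theta_t/w_t\}}{1+\rho(N_t-1)}\in[0,1].$$

Let $\phi_t(\theta):=\mathbb E_t(w_t-\theta)_++\delta\theta$. Since $\mathbb E_tw_t=1$ and $(1+\rho)\delta=\rho$,
$$g_t:=\mathbb E_t\big[(w_t-\theta_t)_++\rho(\theta_t-w_t)_+\big]=(1+\rho)\phi_t(\theta_t)-\rho.\tag{3}$$
Up to scaling, $g_t$ is the pinball loss of quantile regression [9].

**Lemma 4.2 (TV:Risk Lemma).** For every baseline,
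$$\max\big\{\mathrm{err}(B),\ \rho\,(\mathrm{cost}(B)-\bar T)\big\}\le\mathcal R(B)\le\sum_t\mathbb E_{\hat p}\,g_t .$$

### 4.2 Corridor Baselines: Learning the Risk from Data

The risk involves the unknown normalizers $Z_t$, but it is the probability of an observable event. Given a trajectory, draw the following independently for each $t$:

- an integer $G\ge1$ with $\Pr[G>j]=(1-\rho)^j$;
- proposals $z_1,\dots,z_G\sim p_t^{\rm pre}(\cdot\mid x_{t+1})$;
- standard exponential variables $E_0,\dots,E_G$.

The trajectory's **corridor** has endpoints
$$\ell_t=\hat v_t(x_t)-E_0,\qquad u_t=\max_{1\le j\le G}\{\hat v_t(z_j)+E_j\}.$$
We say that $B$ *leaves* the corridor unless $\ell_t\le B_{t+1}(x_{t+1})\le u_t$ for all $t$. The lower endpoint is the auxiliary variable of slice sampling [13]. The upper endpoint is the log winning score of a uniform race [15], run with a geometric number of entrants.

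**Lemma 4.3.** Given the trajectory, $B$ leaves the corridor with probability $1-\prod_ta_t$.

#### 4.2.1 Training procedure

Let $\mathcal H$ be a class of baselines, satisfying the usual measurability conditions. Its pseudo-dimension $d$ is the VC dimension of the sets $\{(t,x,y):B_{t+1}(x)\ge y\}$, $B\in\mathcal H$.

> **Algorithm 2: Corridor training.**
> 1. Generate $m$ independent trajectories. At each step, draw $K$ proposals and keep one with probability proportional to $e^{\hat v_t}$.
> 2. Attach a corridor to each trajectory, using fresh draws.
> 3. Return a baseline $\hat B\in\mathcal H$ that leaves the fewest corridors.

Step 1 is the decoder of Li et al. [11]. Call its trajectory law $\tilde p_K$, and set $\zeta_K:=d_{TV}(\tilde p_K,\hat p)$. Training uses $m\bar T(K+1/\rho)$ expected queries. The data do not depend on any baseline, so all steps are fitted at once, without the mutual compatibility condition of [12].

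The bias of the training data never exceeds the risk we hope to attain.

**Lemma 4.4.** If $K\ge1/\rho$, then $\zeta_K\le\mathcal R(B)$ for every baseline $B$. Moreover, $\zeta_K\to0$ as $K\to\infty$.

#### 4.2.2 Properties of corridor baselines

Let $\mathcal R_{\mathcal H}:=\inf_{B\in\mathcal H}\mathcal R(B)$ and
$$\xi:=\frac4m\Big(2d\log(2m\bar T+1)+\log\frac8\eta\Big).$$

**Theorem 4.5.** With probability at least $1-\eta$ over training, for every $\gamma>0$,
$$\max\big\{\mathrm{err}(\hat B),\ \rho(\mathrm{cost}(\hat B)-\bar T)\big\}\le(1+\gamma)\mathcal R_{\mathcal H}+(2+\gamma)\zeta_K+4(1+\gamma^{-1})\xi .$$
In particular, if $K\ge1/\rho$, the left side is at most $4\mathcal R_{\mathcal H}+12\xi$.

To compare with (2), take $\nu$ to be the law of $x_{t+1}$ under $\hat p$, and define
$$I_t(\lambda,b):=\frac{\log (M(\lambda)M(-\lambda))}{\lambda}+\frac1{\lambda-1}\log\frac1\delta\ <\ J_t(\lambda,b).$$
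In [12], $\nu$ is instead the marginal of the learned sampler. Proposition 3.2 covers that choice, and part (b) below does not depend on $\nu$.

**Corollary 4.6.** Suppose $\mathcal H$ contains $(b_{t+1}+\tau_t)_t$ for all real $\tau_0,\dots,\tau_T$.

(a) For any $\lambda_t>2$,
$$\mathcal R_{\mathcal H}\le\rho\sum_t\big(e^{I_t(\lambda_t,b_{t+1})}-1\big).$$

(b) Suppose $b_{t+1}=\mathbb E_t\hat v_t$ and, for constants $\sigma_t>0$, we have $\mathbb E_te^{k(\hat v_t-b_{t+1})}\le e^{k^2\sigma_t^2/2}$ at every state and for all $k>0$. Then
$$\mathcal R_{\mathcal H}\le\rho\sum_t\Big(e^{\sigma_t\sqrt{2\log(1/\delta)}}-1\Big).$$

Assume $\delta\bar T\le1$, since otherwise (2) is vacuous. With $K=\lceil1/\rho\rceil$ and $m=\tilde O(d/(\delta\bar T))$, we get $\xi\le\rho\bar T$ from $\tilde O(d/\delta^2)$ queries. This proves result 1 of the introduction. As $m$ and $K$ grow, the constant multiplying $\mathcal R_{\mathcal H}$ tends to one.

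The factor $\delta^{-2}$ improves on $e^{8V\Lambda}$ whenever the LCB cost bound is useful. Indeed, Cauchy–Schwarz gives $e^{J_t}\ge\delta^{-2/\Lambda}$. So the cost bound $e^{J_t}$ beats the bound $e^{2V}$ for exact rejection sampling only if $\delta^{-2}\le e^{2V\Lambda}$.

### 4.3 Optimality among all black-box samplers

Define the **quantile baseline** by
$$B^*_{t+1}(x_{t+1}):=\min\{y:\Pr\nolimits_t[\hat v_t(x_t)>y]\le\delta\}.$$

**Theorem 4.7.** Suppose a black-box sampler has cost $C<\infty$ and error at most $\epsilon\in(0,1)$. It may be designed with full knowledge of $p^{\rm pre}$ and $\hat v$. Let $\tilde\epsilon=\epsilon\log(e/\epsilon)$. For every $\delta\in(0,1/2]$:

(a) $\mathcal R(B^*)\le3\epsilon+2\rho C$.

(b) $\mathcal R(B^*)\le2\tilde\epsilon+\rho(C-\bar T+\tilde\epsilon\bar T)$.

(c) If $B^*\le B\le B^*+s$ pointwise, then $\mathcal R(B)\le e^s(5\epsilon+2\rho C)$.

Taking $\rho=\epsilon/C$ in (a) and applying Lemma 4.2 gives
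$$\mathrm{err}(B^*)\le5\epsilon,\qquad\mathrm{cost}(B^*)\le6C.$$

Part (b) addresses the regime emphasized in [12], where the compute multiplier $C/\bar T$ is close to one. Taking $\rho=\tilde\epsilon/(C-\bar T+\tilde\epsilon\bar T)$ gives
$$\mathrm{err}(B^*)\le3\tilde\epsilon,\qquad \frac{\mathrm{cost}(B^*)}{\bar T}-1\le3\Big(\frac C{\bar T}-1+\tilde\epsilon\Big).$$

Part (c) and Theorem 4.5, with $12\xi\le\epsilon$, transfer optimality to the learned sampler.

**Corollary 4.8.** In the setting of Theorem 4.7, let $\rho=\epsilon/C$ and $K=\lceil1/\rho\rceil$. Suppose $\mathcal H$ contains a baseline between $B^*$ and $B^*+s$. Then $m=\tilde O(d/\epsilon)$ trajectories ensure, with probability at least $1-\eta$, that
$$\mathrm{err}(\hat B)\le29e^s\epsilon,\qquad\mathrm{cost}(\hat B)\le30e^sC.$$

### 4.4 Example: Gaussian Increments

Let each step append an independent $\mathcal N(0,1)$ coordinate to the state. Let $r(x_0)$ be $\sigma>0$ times the sum of the coordinates, and let $\hat v_t=v_t$. Then Corollary 4.6(b) applies with $\sigma_t=\sigma$.

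**Theorem 4.9.** On this instance, any black-box sampler whose output $x_0$ is within TV distance $\epsilon\in(0,1/8]$ of $p^*$ has
$$C/\bar T\ge\tfrac18\exp\big(\sigma^2/2+\sigma\,\Phi^{-1}(1-4\epsilon/\bar T)\big),$$
where $\Phi$ is the standard normal distribution function.

For the upper bound, choose $\delta$ so that $\sqrt{2\log(1/\delta)}=\sigma+\sqrt{\sigma^2+2\log(2\bar T/\epsilon)}$. Since $\rho\le2\delta$, the baseline in Corollary 4.6(b) has error at most $\epsilon$ and multiplier at most $e^{\sigma\sqrt{2\log(1/\delta)}}$. Recall that $\Phi^{-1}(1-x)=\sqrt{2\log(1/x)}-o(1)$ as $x\to0$. For fixed $\sigma$, the optimal multiplier is therefore
$$\Theta\Big(e^{\sigma\sqrt{2\log(\bar T/\epsilon)}}\Big).$$
The bounds stated for learned baselines in [12, Section 4.2.2] give the square of this. An appendix of [12] obtains the smaller exponent for the cost, but not the error, of an analytic baseline for Gaussian mixtures.

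## 5 Lower Bounds for Training

Theorem 4.7 allows the competitor to know the model. We now bound the number of queries needed to learn enough about it.

**Theorem 5.1.** Fix integers $d,D,T\ge1$ and $\pi\in(0,1/2]$. There is a finite family of models with a common $\hat v$, and a class $\mathcal H$ of pseudo-dimension at most $d$, with the following properties.

(a) On each model and for every $\rho$, $\mathcal R_{\mathcal H}\le\rho/(2\pi D)$.

(b) Draw the model uniformly from the family. Suppose a procedure that knows the family makes $Q$ expected training queries, at states of its choice, and then runs a black-box sampler. Its mean error $\bar\epsilon$ and mean cost $\bar C$ satisfy
$$\bar\epsilon\ge\frac1{2D}\Big(1-\frac{6\pi Q}{dDT}-\frac{12\pi\bar C}{T}\Big).$$
This holds even if error is measured on $x_0$ alone.

**Training is necessary.** Take $\pi=1/(2DT)$, so that $\mathcal R_{\mathcal H}\le\rho T$. Corridor baselines then achieve cost $O(T)$ with arbitrarily small error. A sampler with $Q=0$ needs cost at least $DT^2/12$ to reach error $\epsilon=1/(4D)$. This is larger by a factor $\Omega(T/\epsilon)$.

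**The training cost is optimal up to logarithms.** Fix $L\ge1$, and take $\pi=L\rho$ and $\epsilon=1/(2LD)$, with $\rho,\epsilon\le1/(200L^2)$. Then $\mathcal R_{\mathcal H}\le\epsilon$. Theorem 4.5 with $\eta=\epsilon$, together with $\mathcal R\le1$, gives mean error $O(\epsilon)$ and mean cost $\bar T+O(\epsilon/\rho)$ from $\tilde O(dT/(\epsilon\rho))$ queries.

Conversely, if $Q\le dT/(48L^2\epsilon\rho)$, part (b) forces
$$\bar\epsilon\ge\frac{L\epsilon}2\qquad\text{or}\qquad\bar C\ge\frac{T}{48L\rho}\ge L\Big(\bar T+\frac\epsilon\rho\Big).$$
Thus any constant-factor guarantee needs $\Omega(dT/(\epsilon\rho))$ training queries.

## 6 Conclusion

Stepwise rejection against a conditional quantile samples a tilted Markov process as efficiently as any black-box method, up to constants. Learning a baseline reduces to a classification problem whose sample complexity does not depend on the reward range.

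Three limitations remain. First, Theorem 4.7 compares trajectory laws, so a diffusion sampler that matches only the law of $x_0$ may be cheaper. Second, our guarantees count queries, and minimizing the 0–1 loss can be computationally hard for rich classes. Third, we have not tested the method experimentally.

## A Proofs of the Moment Bounds

For $k>1$, let $c_k=\frac1k(1-\frac1k)^{k-1}\le\frac1k$. This is the maximum of $(z-1)z^{-k}$ over $z\ge1$. Hence, for $Y\ge0$ and $y>0$,
$$(Y-y)_+\le c_kY^ky^{1-k}.\tag{4}$$
For $A>0$, substitution gives
$$c_kA^ky^{1-k}+\delta y=A\delta^{1-1/k}\qquad\text{at }y=(1-1/k)A\delta^{-1/k}.\tag{5}$$
For a baseline $b+\tau$, write $Y=e^{\hat v_t-b}$, $\bar Y=\mathbb E_tY$ and $y=e^\tau$. Then
$$\theta_t=y/\bar Y,\qquad\chi_t=\mathbb E_t(Y-y)_+/\bar Y.$$

**Proof of Proposition 3.2.** Let $k=\lambda-1$ and $A_\pm=M(\pm\lambda)^{1/\lambda}$. Take norms under $\mathbb E_\nu\mathbb E_t$. Then $\|Y\|_\lambda=A_+$, and Jensen's inequality gives $\|1/\bar Y\|_\lambda\le A_-$. By (4) and Hölder's inequality with exponents $\lambda/k$ and $\lambda$,
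$$\mathbb E_\nu\chi_t\le c_kA_+^kA_-\,y^{1-k},\qquad\mathbb E_\nu\theta_t\le A_-\,y.\tag{6}$$
These bounds hold for every $y>0$. If $\tau\ge\tau_{\lambda,b}$, then $y\ge A_+\delta^{-1/\lambda}$. The first bound is then at most $c_kA_+A_-\delta^{1-2/\lambda}=c_k\delta e^{J_t}$. ∎

**Proof of Corollary 4.6.** By (3), a bound $\mathbb E_{\hat p}\phi_t(\theta_t)\le\delta X$ implies $\mathbb E_{\hat p}g_t\le\rho(X-1)$. By Lemma 4.2, it suffices to find such a bound at each step.

(a) Choose $y$ as in (5), with $A=A_+$ and $k=\lambda_t-1$. Then (6) gives
$$\mathbb E_{\hat p}\phi_t(\theta_t)\le A_+A_-\delta^{1-1/k}=\delta e^{I_t}.$$

(b) Let $k=\sqrt{2\log(1/\delta)}/\sigma_t$. If $k\le1$ for some $t$, the claimed bound is at least $\rho(\delta^{-2}-1)\ge1$, and there is nothing to prove. Otherwise set $A=e^{k\sigma_t^2/2}$, so that $\mathbb E_tY^k\le A^k$. Jensen's inequality gives $\bar Y\ge1$. With $y$ as in (5), inequality (4) gives, at every state,
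$$\phi_t(\theta_t)\le A\delta^{1-1/k}=\delta e^{\sigma_t\sqrt{2\log(1/\delta)}}.\qquad∎$$

## B Proofs for the Corridor Objective

Let $\mu_B$ be the measure on trajectories with density $\prod_ta_t$ with respect to $\hat p$. Then $\mu_B\le\hat p$, and $\mu_B$ has mass $1-\mathcal R(B)$. So any probability law that dominates $\mu_B$ is within TV distance $\mathcal R(B)$ of $\hat p$.

**Proof of Lemma 4.2.** Suppose the sampler reaches $x_{t+1}$ without having quit. It accepts before quitting with probability
$$\sum_{j\ge0}\Big[\Big(1-\frac1{N_t}\Big)(1-\rho)\Big]^j\frac1{N_t}=\frac1{1+\rho(N_t-1)}.\tag{7}$$
Given this event, the accepted state has the law in Lemma 3.1. The sub-probability kernel of moves made without quitting therefore has density $a_t/(1-\chi_t)\ge a_t$ with respect to $\hat p_t$.

Multiplying over $t$, the law of the trajectory restricted to the event of never quitting dominates $\mu_B$. Hence $\mathrm{err}(B)\le\mathcal R(B)$ and $\Pr[\text{quit}]\le\mathcal R(B)$.

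Let $R$ be the total number of rejections, so that the number of queries is $\bar T+R$. No rejection occurs after quitting. The events "the sampler quits at its $j$-th rejection" are therefore disjoint, and
$$\Pr[\text{quit}]=\sum_{j\ge1}\rho\Pr[R\ge j]=\rho(\mathrm{cost}(B)-\bar T).$$
This proves the first inequality.

For the second, use $1/(1+z)\ge1-z$ and $(1-\chi_t)N_t=\theta_t$ to get
$$\mathbb E_{\hat p}[a_t\mid x_{>t}]=\frac{1-\chi_t}{1+\rho(N_t-1)}\ge1-\chi_t-\rho(\theta_t-1+\chi_t)=1-g_t.\tag{8}$$
Now apply $1-\prod_ta_t\le\sum_t(1-a_t)$. ∎

**Proof of Lemma 4.3.** Write $B$ for $B_{t+1}(x_{t+1})$. First,
$$\Pr[\ell_t\le B]=\min\{1,e^{B-\hat v_t(x_t)}\}=\min\{1,\theta_t/w_t\}.$$
Next, the events $\{\hat v_t(z_j)+E_j\ge B\}$ are independent, and each has probability $1/N_t$. The probability that one occurs with $j\le G$ is the series (7). Given the trajectory, all endpoints are independent, so these probabilities multiply to $\prod_ta_t$. ∎

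**Proof of Lemma 4.4.** By symmetry among the $K$ proposals, the resampled state has density $\mathbb E[K/(w_t+W)]$ with respect to $\hat p_t$. Here $W$ is the total weight of the other proposals, and $\mathbb EW=K-1$. By Jensen's inequality, this density is at least
$$f_t:=\frac1{1+(w_t-1)_+/K}.$$
Thus $\zeta_K\le1-\mathbb E_{\hat p}\prod_tf_t$, which tends to zero by dominated convergence.

Let $K\ge1/\rho$. We claim that
$$a_t\le\frac1{1+\rho(w_t-1)_+}\le f_t.$$
Note that $N_t\ge\max\{1,\theta_t\}$. If $w_t\le N_t$, the claim is immediate. If $w_t>N_t$, then because $z\mapsto z/(1+\rho(z-1))$ is nondecreasing on $[1,\infty)$,
$$a_t\le\frac1{w_t}\cdot\frac{N_t}{1+\rho(N_t-1)}\le\frac1{1+\rho(w_t-1)}.$$
Therefore $\tilde p_K\ge\mu_B$, which gives $\zeta_K\le\mathcal R(B)$. ∎

**Proof of Theorem 4.5.** We use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1]. Consider a class of $\{0,1\}$-valued functions with growth function $\Pi$, and let $P_m$ be the empirical law of $m$ i.i.d. draws from $P$. Each of the events
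$$\{\exists f:Pf-P_mf>\sqrt{\xi Pf}\},\qquad\{\exists f:P_mf-Pf>\sqrt{\xi P_mf}\}$$
has probability at most $4\Pi(2m)e^{-m\xi/4}$.

Let $f_B$ indicate that $B$ leaves a training corridor. On $2m$ corridors, $f_B$ is determined by $2m\bar T$ comparisons $B\ge\ell_t$ and as many comparisons $B>u_t$. By Sauer's lemma, the first list takes at most $(2m\bar T+1)^d$ values. So does the second: choose one baseline per value, then raise the thresholds slightly to make the comparisons non-strict. Hence $\Pi(2m)\le(2m\bar T+1)^{2d}$, and each event above has probability at most $\eta/2$.

For nonnegative numbers, $x^2\le y^2+xz$ implies $x\le y+z$. Outside the two events, we therefore have $|\sqrt{Pf_B}-\sqrt{P_mf_B}|\le\sqrt\xi$ for all $B\in\mathcal H$. Since $\hat B$ minimizes $P_mf_B$,
$$Pf_{\hat B}\le\big(\sqrt{Pf_B}+2\sqrt\xi\big)^2\le(1+\gamma)Pf_B+4(1+\gamma^{-1})\xi.$$
By Lemma 4.3, $|Pf_B-\mathcal R(B)|\le\zeta_K$ for every baseline. Substitute this on both sides, take the infimum over $B\in\mathcal H$, and apply Lemma 4.2. The last claim follows from Lemma 4.4 with $\gamma=1/2$. ∎

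## C Proofs of Optimality

The next lemma extracts a per-state query budget from an arbitrary sampler. Its counting step extends the single-step bound of [5]. Its first-crossing step follows the proof of Doob's maximal inequality.

**Lemma C.1.** Suppose a black-box sampler has cost $C<\infty$ and error at most $\epsilon$. There are functions $n_t(x_{>t})\ge0$ with $\sum_t\mathbb E_{\hat p}n_t=C$ such that, for all $u\in(0,1)$,
$$\hat p\big(\exists t:\ n_t/w_t<u\big)\le\frac\epsilon{1-u}.$$

*Proof.* Label each node by its path from the root. Let $\nu_t(A)$ be the expected number of queries at nodes with label $x_{>t}\in A$. Let $\mu_t(A)$ be the expected number of nodes with label $(x_{>t},x_t)\in A$. The masses of the $\nu_t$ sum to $C$.

Given the history before a query and the chosen node, the answer follows the pretrained kernel. Summing over queries gives $\mu_t=\nu_t\otimes p_t^{\rm pre}$. Only existing nodes can be queried, so $\nu_{t-1}\ll\mu_t$.

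The measure $\nu_T$ is a mass $n_T$ at the root. Suppose $\nu_t$ has density $n_t$ with respect to the $\hat p$-law of $x_{>t}$. Since $w_t>0$, the measure $\mu_t$ has density $n_t/w_t$ with respect to the $\hat p$-law of $(x_{>t},x_t)$. Then $\nu_{t-1}$ also has a density, which we call $n_{t-1}$. This defines all the $n_t$, and $\sum_t\mathbb E_{\hat p}n_t=C$.

Let $F_t$ be the event that $t$ is the first step, in order of generation, with $n_t/w_t<u$. It depends only on $(x_{>t},x_t)$. Every prefix of the returned path labels a node. So the output law $q$ satisfies
$$q(F_t)\le\mu_t(F_t)=\mathbb E_{\hat p}[1_{F_t}\,n_t/w_t]\le u\,\hat p(F_t).$$
The $F_t$ are disjoint. Their union $F$ therefore satisfies $\epsilon\ge\hat p(F)-q(F)\ge(1-u)\hat p(F)$. ∎

**Proof of Theorem 4.7.** Unmarked expectations are under $\hat p$. Fix $\kappa\in\{1,2\}$ and define
$$S_{T+1}=1,\qquad S_t=\min\{S_{t+1},\ \kappa n_t/w_t\},\qquad\Delta=1-\mathbb ES_0.$$
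Note that $S_{t+1}$ is a function of $x_{>t}$.

*Step 1: bounding $\Delta$.* By Lemma C.1,
$$\Delta=\int_0^1\hat p(S_0<u)\,du\le\int_0^1\min\Big\{1,\frac\epsilon{1-u/\kappa}\Big\}du.$$
Thus $\Delta\le\tilde\epsilon$ if $\kappa=1$, and $\Delta\le2\epsilon\log2$ if $\kappa=2$.

*Step 2: discounting the risk.* For any baseline, $0\le S_0\le S_{t+1}\le1$ gives
$$1-\prod_ta_t\le1-S_0+S_0\Big(1-\prod_ta_t\Big)\le1-S_0+\sum_tS_{t+1}(1-a_t).$$
By (8),
$$\mathcal R(B)\le\Delta+\sum_t\mathbb E[S_{t+1}g_t].\tag{9}$$

*Step 3: comparing thresholds.* The function $\phi_t$ is convex on $[0,\infty)$, with right derivative $\delta-\Pr_t[w_t>\theta]$. It is therefore minimized at $\theta_t^*=e^{B^*_{t+1}}/Z_t$. When $S_{t+1}>0$, comparison with $\theta=\kappa n_t/S_{t+1}$ gives
$$S_{t+1}\phi_t(\theta_t^*)\le\mathbb E_t(S_{t+1}w_t-\kappa n_t)_++\delta\kappa n_t=\mathbb E[S_{t+1}-S_t\mid x_{>t}]+\delta\kappa n_t.$$
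The equality uses $S_{t+1}-S_t=(S_{t+1}-\kappa n_t/w_t)_+$. The display also holds when $S_{t+1}=0$. Summing over $t$,
$$\sum_t\mathbb E[S_{t+1}\phi_t(\theta_t^*)]\le\Delta+\delta\kappa C.\tag{10}$$

*Step 4: conclusion.* We have
$$\sum_t\mathbb ES_{t+1}=\Delta+\sum_t\mathbb ES_t\ge\Delta+\bar T(1-\Delta).$$
Combining this with (3), (9) and (10),
$$\begin{aligned}\mathcal R(B^*)&\le\Delta+(1+\rho)(\Delta+\delta\kappa C)-\rho\big(\Delta+\bar T(1-\Delta)\big)\\&=2\Delta+\rho(\kappa C-\bar T+\bar T\Delta).\end{aligned}$$
Taking $\kappa=2$ proves (a), since $4\log2<3$ and $\Delta\le1$. Taking $\kappa=1$ proves (b).

In (c), we have $\theta_t^*\le\theta_t\le e^s\theta_t^*$. Hence $\phi_t(\theta_t)\le e^s\phi_t(\theta_t^*)$, and $g_t\le e^s(1+\rho)\phi_t(\theta_t^*)$. With $\kappa=2$ and $\rho\le1$, (9) and (10) give $\mathcal R(B)\le e^s(3\Delta+2\rho C)$. Finally, $6\log2<5$. ∎

**Proof of Theorem 4.9.** Here $x_0$ determines the path, so Lemma C.1 applies. Under $\hat p$, the variable $\log w_t\sim\mathcal N(\sigma^2/2,\sigma^2)$ is independent of $x_{>t}$.

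Let $N=C/\bar T$ and $F=\{\exists t:w_t>2n_t\}$. Then $\hat p(F)\le2\epsilon\le1/4$. Let $A_t$ be the event that $n_t\le4N$ and $w_j\le2n_j$ for all $j>t$. Markov's inequality gives $\sum_t\hat p(n_t>4N)\le\bar T/4$. Hence $\sum_t\hat p(A_t)\ge\bar T/2$.

The events $A_t\cap\{w_t>8N\}$ are disjoint subsets of $F$, and $A_t$ depends only on $x_{>t}$. Therefore
$$\frac{\bar T}2\Big(1-\Phi\Big(\frac{\log(8N)-\sigma^2/2}{\sigma}\Big)\Big)\le2\epsilon,$$
which rearranges to the claim. ∎

## D Proof of Theorem 5.1

**The family.** A state is a triple $(i,j,y)$, with a *block* $i\in[d]$, a label $j\in[D]$ and a flag $y\in\{0,1\}$. The first step draws $(i,j)$ uniformly and sets $y=0$.

Each block has $DT$ *cells* $(j,t)$ with $0\le t<T$. One cell of each block is secret, chosen uniformly and independently. Step $t<T$ copies the state, with one exception. If $y=0$ and $(j,t)$ is the secret cell of block $i$, the flag *flips* to $1$ with probability $\pi$.

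Put $h=\log\frac{1-\pi}\pi$ and $\hat v_t(i,j,y)=hy$. Under $\hat p$, a flip at a secret cell has probability $1/2$.

**Part (a).** For each choice of secret cells, include in $\mathcal H$ the baseline equal to $h$ at those cells and at flagged states, and to $0$ elsewhere. These baselines differ only in which single cell of each block is raised. A shattered set therefore has at most one point per block, so the pseudo-dimension is at most $d$.

For the correct baseline, $g_t=0$ except at secret cells. There $\chi_t=0$ and $\theta_t=1/(2\pi)$, so $g_t\le\rho/(2\pi)$. A trajectory visits at most one secret cell, and does so with probability $1/D$. Lemma 4.2 gives (a).

**Part (b).** Let $\beta=\pi/(DT)$. Only queries at cells are informative, and the likelihood of a history factorizes over blocks.

Suppose a block has received $k\le1/(2\beta)$ queries without a flip, $k_c$ of them at cell $c$. The posterior probability that $c$ is secret is
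$$\frac{(1-\pi)^{k_c}}{\sum_{c'}(1-\pi)^{k_{c'}}}\le\frac1{DT-\pi k}\le\frac2{DT}.$$
So the next query to that block flips with conditional probability at most $2\beta$.

Call a block *exposed* if, during training, it produced a flip or received more than $1/(4\beta)$ queries. In expectation, at most $4\beta Q$ blocks receive that many queries. By the posterior bound, at most $2\beta Q$ others produce a flip in expectation.

Let $A$ be the set of flagged outputs in unexposed blocks. Each such block contributes $1/(2dD)$ to $\hat p(A)$, so
$$\mathbb E\,\hat p(A)\ge\frac1{2D}\Big(1-\frac{6\beta Q}d\Big).$$

To return an output in $A$, the sampler must obtain a first flip in an unexposed block. By Markov's inequality, it makes more than $1/(4\beta)$ queries with probability at most $4\beta\bar C$. Until then, each unexposed block has received at most $1/(2\beta)$ queries in total. So each query produces such a first flip with conditional probability at most $2\beta$.

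The output law $q$ therefore satisfies $\mathbb E\,q(A)\le6\beta\bar C$. The inequality $\bar\epsilon\ge\mathbb E[\hat p(A)-q(A)]$ now gives (b). ∎
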